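# The Price of Lazy Evaluation in Backward Greedy Interview Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can profile a cold-start user by having her rate $b$ of its $n$ items, chosen to minimize the error in her estimated $d$-dimensional latent vector. Biswas et al. showed that this error is not supermodular. They nevertheless accelerated backward greedy selection by lazy evaluation, which presumes supermodularity, and observed essentially no loss on real data. We ask how large the loss can be. We prove a bound that does not depend on the item vectors, and show that the worst-case loss is the factor
$$(n/b)^{(1+o(1))\ln^2 d/(e\pi^2)}.$$
This holds in a range that includes $b\ge 2d$ with $n$ and $n/b$ growing polynomially in $d$. Laziness thus turns an approximation ratio of at most $n$ into one of $\exp(\Theta(\ln^3 n))$. The proofs relate stale priority-queue keys to the maximal inequality for orthogonal series.

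## 1 Introduction

In a matrix factorization model, a new user's latent vector can be estimated from her ratings of a few items. Biswas et al. [5] call the choice of these items *optimal interview design* (OID); in statistics it is known as A-optimal design. Backward greedy (BG) starts from the whole catalogue and repeatedly discards the item whose removal raises the error least.

BG recomputes every removal cost at every step. The accelerated backward greedy algorithm (ABG) of [5] stores old costs in a priority queue and recomputes a cost only when it reaches the front. This would be harmless for a supermodular objective, since old costs would be lower bounds on current ones. For OID, an old cost may be far too high and hide a cheap item indefinitely. The question we study is *how much accuracy ABG can lose by trusting old costs*.

**Our Contributions:** The first difficulty is that the usual justification of lazy evaluation is unavailable. We show that an averaged form of it holds on every instance. Along any sequence of removals, the largest past costs exceed the current costs by a factor $O(\log^2 d)$ in a weighted average (Section 4).

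The second difficulty is to follow the loss over a whole run. The averaged inequality gives an explicit guarantee for all $d\le b\le n$. A potential argument then improves its exponent by a factor $e$ (Section 5.1).

The third difficulty is to show that the loss really compounds. We construct instances in which the cost of each surviving item spikes whenever ABG recomputes it. They match the upper bound, including the constant $1/(e\pi^2)$ (Section 5.2).

Section 2 reviews earlier work and Section 3 fixes notation. Section 6 gives a safeguard for ABG, and Section 7 lists what remains open.

## 2 Related Work

Three lines of work bear on our question.

**Greedy Design.** Anava et al. [1] applied BG to cold-start problems. Its classical guarantee, (3) below, is due to de Hoog and Mattheij [8] and Avron and Boutsidis [3]; Li [12] treats the regularized objective. Forward greedy has data-dependent guarantees [4, 6], and Mussmann [15] determined its ratio, up to a constant, in terms of the largest initial leverage. All these analyses use current marginal values. Convex relaxations give better approximations than (3) [16].

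**Lazy Evaluation.** Minoux [14] introduced lazy evaluation for submodular objectives. Harshaw et al. [10] remark that it is generally unavailable for weakly submodular ones, whose marginal values vary unpredictably. The evidence for ABG in [5] is experimental.

**Maximal Inequalities.** The $\log^2$ bound on maximal partial sums of orthogonal series is due to Rademacher [17] and Menshov [13]. Kwapień and Pełczyński [11] related it to triangular truncation, whose asymptotic constant is $1/\pi$ [2]. Bounds in terms of rank belong to the theory of Volterra operators [9]. Our Lemmas 2 and 3 adapt these classical tools and their Hilbert-transform examples. Our extra factor $e$ resembles the one in online bidding [7].

We know of no earlier data-independent guarantee for ABG, and of no earlier worst-case separation between ABG and BG.

## 3 Preliminaries & Problem Statement

### 3.1 Optimal Interview Design

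Let $\mathcal I$ be a set of $n$ items. Item $i$ has a vector $v_i\in\mathbb R^d$, its latent vector divided by the standard deviation of its rating noise. We assume that these vectors span $\mathbb R^d$ and that $d\le b\le n$. The expected squared profile error of an interview $S$ is [5]
$$f(S)=\operatorname{tr}M_S^{-1},\qquad M_S=\sum_{i\in S}v_iv_i^T,$$
with $f(S)=\infty$ if $M_S$ is singular. OID asks for a set of size $b$ that minimizes $f$.

The *leverage* of $i\in S$ is $h_i(S)=v_i^TM_S^{-1}v_i\in[0,1]$. It can only increase as $S$ shrinks. By Sherman–Morrison, the *cost* of removing $i$ is
$$\Delta_i(S)=f(S\setminus\{i\})-f(S)=\frac{\|M_S^{-1}v_i\|^2}{1-h_i(S)},\tag{1}$$
which is infinite when $h_i(S)=1$. Taking traces gives
$$\sum_{i\in S}\|M_S^{-1}v_i\|^2=f(S),\qquad \sum_{i\in S}(1-h_i(S))=|S|-d.\tag{2}$$

### 3.2 Backward Greedy and Its Acceleration

BG removes an item of least cost until $b$ items remain. By (1) and (2), that cost is at most $f(S)/(|S|-d)$. Hence its output satisfies [3, 8]
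$$f(B_{\rm BG})\le \frac{n-d+1}{b-d+1}\,f(\mathcal I).\tag{3}$$

ABG starts with $S=\mathcal I$ and gives each item the *key* $\Delta_i(\mathcal I)$. While $|S|>b$, it takes an item $i\in S$ of smallest key. If this key was computed for the current $S$, it removes $i$. Otherwise the key is *stale*, and ABG replaces it by $\Delta_i(S)$. Our results hold for every way of breaking ties.

We write $S_0=\mathcal I\supset S_1\supset\dots\supset S_T=B_{\rm ABG}$ for the successive sets, and use the following notation.

| Notation | Meaning |
|---|---|
| $\Sigma_t$, $f_t$ | $M_{S_t}^{-1}$ and its trace |
| $\delta_t$ | $f_{t+1}-f_t$, with $\delta_T=0$ |
| $\Lambda$ | $3+\frac1\pi\ln d$ |
| $\mathbf 1$, $\mathbf e_g$ | all-ones vector, $g$-th unit vector |

A removed item has the smallest key, and every key is a past or current cost. Therefore
$$\delta_t\le \max_{r\le t}\Delta_i(S_r)\qquad\text{for all } i\in S_t.\tag{4}$$

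### 3.3 Problem Statement

**Problem 1 (Price of Laziness).** *Determine $\mathrm{PoL}(n,d,b)$, the supremum of $f(B_{\rm ABG})/f(B_{\rm BG})$ over instances with parameters $n,d,b$.*

## 4 Solution Framework

To use (4), we must bound the items' past costs, each taken at its own worst moment. The next lemma does so for any decreasing chain of sets. If $f$ were supermodular, part (a) would hold with $1$ in place of $\Lambda^2$.

**Lemma 1.** *Let $s\le t$ and $f_t<\infty$. With sums over the items $i\in S_t$ that have $h_i(S_t)<1$,*

(a) $\displaystyle\sum_i(1-h_i(S_t))\max_{r\le t}\Delta_i(S_r)\le\Lambda^2f_t$;

(b) $\displaystyle\sum_i(1-h_i(S_t))\max_{s\le r\le t}\Delta_i(S_r)\le\big(\sqrt{f_s}+\Lambda\sqrt{f_t-f_s}\big)^2$.

We first prove a helper lemma. For matrices, $\|\cdot\|$ is the operator norm.

**Lemma 2.** *Let $G$ be a real matrix with $\|G\|\le1$ and $\|G\|_F^2\le d$. Form $\tilde G$ by keeping the first $r_i$ entries of each row $i$ and setting the rest to zero. Then $\|\tilde G\|\le\Lambda$.*

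*Proof.* We may delete rows with $r_i=0$. Cut the columns into consecutive intervals, closing an interval once its squared column norms sum to at least $1$. This gives $N\le d+1$ intervals, each with sum less than $2$. Let $l(j)$ be the index of the interval containing column $j$, and put $k(i)=l(r_i)$.

Write $\tilde G=G'+G''$, where $G'$ holds the entries with $l(j)<k(i)$. After a row permutation, $G''$ is block diagonal with blocks of Frobenius norm at most $\sqrt2$. So $\|G''\|\le\sqrt2$.

To bound $G'$, put $\vartheta_p=(2p+1)\pi/N$ and
$$\psi(x)=\frac1N\sum_{p=0}^{N-1}\frac{\sin\vartheta_px}{\sin(\vartheta_p/2)}.$$
This function is odd and $\psi(\frac12)=1$. For integers $0<y<N$ we have $\psi(y+\frac12)-\psi(y-\frac12)=\frac2N\sum_p\cos\vartheta_py=0$. Thus $\psi$ is the sign function on the half-integers in $(-N,N)$, and
$$G'_{ij}=\tfrac12\big(1+\psi(k(i)-l(j)-\tfrac12)\big)G_{ij}.$$
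The matrix with entries $\sin(\vartheta_p(k(i)-l(j)-\frac12))G_{ij}$ is the imaginary part of $D_1GD_2$ for diagonal unitaries $D_1,D_2$, so it has norm at most $1$. Using $1/\sin x\le 1/x+1/(\pi-x)$ on $(0,\pi)$,
$$\|G'\|\le\frac12+\frac2\pi\sum_{p=0}^{N-1}\frac1{2p+1}\le\frac12+\frac2\pi+\frac{\ln N}\pi .$$
Finally, $N\le2d$ and $\sqrt2+\frac12+\frac{2+\ln2}{\pi}<3$. ∎

**Proof of Lemma 1.** Consider any chain $0\preceq E_1\preceq\dots\preceq E_R\preceq\Sigma_t$. Decompose $E_1$ and the successive differences into rank-one terms. This gives a matrix $U$ with columns $u_j$ such that every $E_r$ is an initial partial sum of $\sum_ju_ju_j^T=E_R$.

Let $G_{ij}=v_i^Tu_j$ for $i\in S_t$. Then $\|G\|^2=\|M_{S_t}^{1/2}E_RM_{S_t}^{1/2}\|\le1$. Since $G$ has rank at most $d$, also $\|G\|_F^2\le d$. For any choice of an index $r(i)$ for each item, the matrix with rows $v_i^TE_{r(i)}$ equals $\tilde GU^T$ for a truncation $\tilde G$ as in Lemma 2. Therefore
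$$\sum_{i\in S_t}\max_r\|E_rv_i\|^2\le\Lambda^2\|U\|_F^2=\Lambda^2\operatorname{tr}E_R.\tag{5}$$

For the items in the lemma and $r\le t$, monotonicity of leverage gives $(1-h_i(S_t))\Delta_i(S_r)\le\|\Sigma_rv_i\|^2$. Part (a) is now (5) for the chain $\Sigma_r$. For (b), apply (5) to the chain $\Sigma_r-\Sigma_s$, $s\le r\le t$. Then use the triangle inequality and $\sum_{i\in S_t}\|\Sigma_sv_i\|^2\le f_s$. ∎

## 5 Technical Results

Our main result is the following.

**Theorem 1.** *Let $d\to\infty$ with $b\ge2d$, $\ln n=d^{o(1)}$ and $\ln(n/b)/\ln\ln n\to\infty$. Then*
$$\mathrm{PoL}(n,d,b)=(n/b)^{(1+o(1))\ln^2d/(e\pi^2)}.$$
*The same formula gives the worst-case ratio of ABG to the optimal interview.*

For $b\ge 2d$, (3) places both the optimum and $f(B_{\rm BG})$ between $f(\mathcal I)$ and $(2n/b)f(\mathcal I)$. So it suffices to determine the worst case of $f(B_{\rm ABG})/f(\mathcal I)$, and Theorem 1 follows from Theorems 3 and 4 below.

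### 5.1 Upper Bounds

**Theorem 2.** *On every instance with $d\le b\le n$,*
$$f(B_{\rm ABG})\le\Big(\frac{n-d+1}{b-d+1}\Big)^{\Lambda^2}f(\mathcal I).$$

*Proof.* Suppose $t<T$ and $f_t<\infty$, and let $m=|S_t|-d$. Average (4) with weights $(1-h_i(S_t))/m$. Lemma 1(a) gives $\delta_t\le\Lambda^2f_t/m$, so $f_{t+1}\le(1+1/m)^{\Lambda^2}f_t$. The product over $t$ telescopes. ∎

Theorem 2, together with Theorem 1 for $d=\lfloor\sqrt n\rfloor$ and $b=2d$, shows that the worst ratio on $n$ items is $\exp(\Theta(\ln^3n))$.

The proof of Theorem 2 treats each step separately. We gain a factor $e$ in the exponent by accounting for the growth of the keys over time.

**Theorem 3.** *As $d\to\infty$, uniformly over instances with $b\ge2d$,*
$$\ln\frac{f(B_{\rm ABG})}{f(\mathcal I)}\le(1+o(1))\frac{\Lambda^2}{e}\ln\frac{n-d}{b-d}+O(\ln\Lambda).$$

We derive it from a bound on one stretch of the run.

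**Claim 1.** *Let $d$ be large, $0\le a<z\le T$ and $m=|S_z|-d$. Then*
$$\ln\frac{f_z}{f_a}\le\big(1+O(\Lambda^{-1/2})\big)\frac{\Lambda^2}{e}\cdot\frac{z-a}m+O(\ln\Lambda).$$

To deduce Theorem 3, cut $[0,T]$ into stretches from the right, giving the stretch that ends at $z$ the length $\min\{z,\lceil m/\Lambda\rceil\}$. Since $m\ge d\ge\Lambda$, we have $\frac{z-a}m\le(1+O(1/\Lambda))\ln\frac{m+z-a}m$. These logarithms sum to $\ln\frac{n-d}{b-d}$. There are $1+O(\Lambda\ln\frac{n-d}{b-d})$ stretches, so summing Claim 1 proves the theorem.

**Proof of Claim 1.** The weights $\omega_i=(1-h_i(S_z))/m$, $i\in S_z$, sum to $1$. We ignore items of weight zero. Since $m\omega_i\le1-h_i(S_t)$ for $t\le z$, Lemma 1 applies to these weights at all such times.

Put $\varepsilon=\Lambda^{-1/2}$ and $\lambda=\Lambda^{3/2}$. For $a\le t\le z$ define
$$L_t=\max\{\lambda f_t/m,\ \delta_0,\dots,\delta_t\},\qquad R_i(t)=\max\{\lambda f_t/m,\ \Delta_i(S_0),\dots,\Delta_i(S_t)\}.$$
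Both are nondecreasing in $t$, and $R_i(t)\ge L_t$ by (4). Let
$$\Phi(t)=\sum_i\omega_i\ln R_i(t),\qquad Y=\ln\frac{mL_z}{\lambda f_a}\ \ge\ \ln\frac{f_z}{f_a}.$$
We have $\Phi(z)\ge\ln L_z$. Concavity and Lemma 1(a) give $\Phi(a)\le\ln((\lambda+\Lambda^2)f_a/m)$. Thus
$$Y\le\Phi(z)-\Phi(a)+O(\ln\Lambda).\tag{6}$$

Cut $[a,z]$ into consecutive windows. A window starting at $s$ ends at the first $t$ with $L_t>(1+\varepsilon)L_s$, or at $z$ if there is none. There are $1+O(Y/\varepsilon)$ windows, and each satisfies
$$f_t-f_s\le(1+\varepsilon)L_s(t-s),\qquad f_s\le mL_s/\lambda.\tag{7}$$

Let $\mu_i=\max_{s\le r\le t}\Delta_i(S_r)$, so that $R_i(t)=\max\{R_i(s),\lambda f_t/m,\mu_i\}$. From $\ln(1+x)\le x$ and $\ln x\le x/e$ we obtain
$$\ln\frac{R_i(t)}{R_i(s)}\le\frac{\lambda(f_t-f_s)}{mL_s}+\frac{\mu_i}{eL_s}.$$
By Lemma 1(b),
$$m\sum_i\omega_i\mu_i\le(1+1/\varepsilon)f_s+(1+\varepsilon)\Lambda^2(f_t-f_s).$$
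With (7), these inequalities give
$$\Phi(t)-\Phi(s)\le(1+O(\varepsilon))\frac{\Lambda^2}e\cdot\frac{t-s}m+O(1/\Lambda).$$
Over all windows, the last terms total $O(1+\varepsilon Y)$. Substitute into (6) and move $O(\varepsilon Y)$ to the left. ∎

### 5.2 Lower Bound

**Theorem 4.** *Under the assumptions of Theorem 1, there are instances with*
$$f(B_{\rm ABG})\ge(n/b)^{(1-o(1))\ln^2d/(e\pi^2)}f(\mathcal I).$$

We make ABG sweep through its queue in passes. Each pass multiplies the keys by about $e$, while removing a fraction of only about $e\pi^2/\ln^2d$ of the items. The other items survive because their costs spike when they are examined. The next lemma supplies the spikes.

**Lemma 3.** *For large $N$, there are $N\times N$ matrices $0=P_{-1}\preceq P_0\preceq\dots\preceq P_N\preceq I$, with successive differences of rank one, such that*
$$(P_g\mathbf 1)_g=(1+o(1))\,\ell\quad\text{uniformly for }1\le g\le N,\qquad\text{where }\ell=\tfrac1\pi\ln N.$$

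*Proof.* Let $H_{gs}=\frac1N\big(1+\cot\frac{\pi(g-s+1/2)}N\big)$. For $\zeta=e^{2\pi{\rm i}(g-s+1/2)/N}$ we have $\zeta^N=-1$, so
$$\sum_{p=1}^{N-1}\zeta^p=\frac{1+\zeta}{1-\zeta}={\rm i}\cot\frac{\pi(g-s+1/2)}N.$$
Hence $H$ is circulant with eigenvalue $1$ on $\mathbf 1$ and remaining eigenvalues $-{\rm i}e^{{\rm i}\pi p/N}$. Its columns $H_s$ are therefore orthonormal, and $H_s^T\mathbf 1=1$.

Put $\rho_g=\sum_{s\le g}H_{gs}$ and $g^*=\min\{g,N-g\}$. Cancelling opposite cotangents and using $\cot x=1/x+O(1)$ on $(0,\pi/2]$,
$$\rho_g=\frac gN+\frac1N\sum_{j=0}^{g^*-1}\cot\frac{\pi(j+1/2)}N=\frac1\pi\ln(1+g^*)+O(1).$$

It remains to correct the indices near the ends. Let $y_g=1/\ln N+\ell-\rho_g$ if $g^*<N/\ln^4N$, and $y_g=1/\ln N$ otherwise. Then $\|y\|^2=O(N/\ln^2N)$ and $\mathbf 1^Ty=(1+o(1))N/\ln N$. So $P_0=yy^T/(\mathbf 1^Ty)$ has norm $\nu=O(1/\ln N)$. Set
$$P_g=P_0+(1-\nu)\sum_{s\le g}H_sH_s^T\preceq I.$$
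Then $(P_g\mathbf 1)_g=y_g+(1-\nu)\rho_g=\ell+O(\ln\ln N)$. ∎

We now build the instance.

**Parameters.** Fix $0<\eta\le0.01$. All asymptotic estimates below are for fixed $\eta$ and are uniform over passes and items. Put
$$J_0=\lceil\ln^3n\rceil,\qquad N=\lfloor(d-2)/J_0\rfloor,\qquad b^*=\max\{b,\,2d\ln^4n\},$$
and let $Q$ be the power of two in $(J_0,2J_0]$. Then $QN\le2d$. Our assumptions give $\ln N\sim\ln d$ and $\ln(n/b^*)\sim\ln(n/b)$. Define
$$p_0=\Big\lfloor\frac n{30QN}\Big\rfloor,\qquad q_k=\Big\lceil\frac{(1+13\eta)e\,p_{k-1}}{\ell^2}\Big\rceil,\qquad p_k=p_{k-1}-q_k.$$
The number of passes $J$ is the last $k$ with $QNp_k\ge b^*$. Thus $p_J\ge\ln^4n$, rounding in $q_k$ is negligible, and
$$J=\frac{1+o(1)}{1+13\eta}\cdot\frac{\ell^2}e\ln\frac nb\ \le\ J_0.\tag{8}$$

**Objective.** Split the coordinates into block $0$ of dimension $2$, blocks $1,\dots,J$ of dimension $N$, and unused coordinates. Let $c_0=(1,0)^T$ and $c_k=\mathbf 1$ for $k\ge1$. Let $K=\bigoplus_kc_kc_k^T$, with zeros on the unused coordinates.

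We work with the objective $F(S)=\operatorname{tr}((K+\varepsilon I)M_S^{-1})$, where $\varepsilon>0$ is chosen last. Multiplying every item vector by $(K+\varepsilon I)^{-1/2}$ turns $F$ into $f$. We compute all values in the limit $\varepsilon\to0$, in which the numerator of (1) becomes $\|K^{1/2}M_S^{-1}v_i\|^2$.

**Items.** There are five kinds, $n$ items in total.

- Each unused coordinate has one *filler*, its unit vector. Fillers always have infinite cost.
- Block $0$ has one *anchor* $(1,0)^T$.
- Block $0$ also has $n_0=n-QNp_0-d+1$ *starters*, each equal to $n_0^{-1/2}(1,1)^T$. Note that $n_0>20QNp_0$.
- Each block $k\ge1$ has $N$ *plugs* $\varepsilon^{-1/2}\mathbf e_g$, $1\le g\le N$.
- There are $N$ *groups* of $p_0$ *bundles*, and each bundle has $Q$ items.

A block with all its plugs present is *closed*. By the Schur complement formula, closed blocks disappear in the limit: $M_S^{-1}$ tends to the inverse of the submatrix on the other coordinates, padded with zeros.

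A bundle $A$ is specified by one vector $a_{A,j}$ in each block $j$. Its items are
$$Q^{-1/2}(\chi_{i0}a_{A,0},\dots,\chi_{iJ}a_{A,J}),\qquad 1\le i\le Q,$$
where $\chi$ consists of $J+1$ columns of a Hadamard matrix of order $Q$. A whole bundle therefore contributes $\bigoplus_ja_{A,j}a_{A,j}^T$ to $M_S$.

If no bundle is partly removed, $M_S$ is block diagonal with blocks $M_j$. If moreover exactly the blocks after $k$ have plugs, and these are closed, then each item of $A$ has cost
$$\frac{\sum_{j\le k}(c_j^TM_j^{-1}a_{A,j})^2}{Q-\sum_{j\le k}a_{A,j}^TM_j^{-1}a_{A,j}}.\tag{9}$$

Number the bundles of each group from $1$ to $p_0$. Those with numbers in $(p_k,p_{k-1}]$ are the *victims* of pass $k$. Those with numbers at most $p_k$ are its *survivors*.

**Block 0.** Choose $Np_0$ distinct positive numbers $\alpha$ whose squares sum to $1$ and satisfy $\alpha^2=(1+o(1))/(Np_0)$. Each bundle will receive one of them and have $a_{A,0}=(0,\alpha)^T$.

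Suppose a fraction $x$ of the starters remains and nothing else has been removed. Then $M_0=I+x\mathbf 1\mathbf 1^T$ and $F=(1+x)/(1+2x)$. Hence $F(\mathcal I)=2/3$, and a starter costs at most $1/n_0$ in all these states. Initially the anchor costs $4/3$, and a bundle item costs $\alpha^2/(9Q-6\alpha^2)$.

Let $\tau_1=(1+o(1))/(9QNp_0)$ be the least initial cost of a bundle item. Define
$$\tau_k=e^{k-1}\tau_1,\qquad\theta_k=\tau_k/2,\qquad\beta_k=(1+3\eta)Qp_k\tau_{k+1}/\ell^2.$$
Then $\tau_{k+1}=o(\beta_k)$ and $\beta_k/\theta_k\le n$. Also,
$$1/n_0<\theta_1,\qquad\theta_k<\tau_k<(1+\eta)\tau_k<\theta_{k+1}.\tag{10}$$

**Paths.** In pass $k$, the inverse of block $k$ will move through the matrices
$$Z_g=\theta_kI+\beta_kP_g,\qquad g=-1,0,\dots,N,$$
and then to a matrix $Z_{\rm end}$ fixed below. Call a step $Z\to Z+ww^T$ *admissible* if
$$(\mathbf 1^Tw)^2\le(1-4\eta)Q\tau_k\qquad\text{and}\qquad w^TZ^{-1}w\le\eta^2.\tag{11}$$
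Each $Z_g-Z_{g-1}$ has rank one. Split $Z_{\rm end}-Z_N$ into at most $N$ positive semidefinite rank-one terms. Traverse each of the resulting line segments by the longest admissible steps that stay in the segment.

**Claim 2.** *If $Z_N\preceq Z_{\rm end}\preceq(1+4\eta)\beta_kI$, this path has fewer than $Nq_k$ steps.*

*Proof.* At most $2N+1$ steps end a segment. Every other step has equality in one of the conditions (11).

Equality in the first raises $\mathbf 1^TZ\mathbf 1$ by $(1-4\eta)Q\tau_k$. The number of such steps is at most
$$\frac{(1+4\eta)N\beta_k}{(1-4\eta)Q\tau_k}\le\frac{(1+12\eta)eNp_k}{\ell^2}.$$
Equality in the second multiplies $\det Z$ by $1+\eta^2$. Since $\beta_k/\theta_k\le n$, this happens $O(N\ln n)$ times. As $N\ln n=o(Np_k/\ell^2)$, the total is below $Nq_k$. ∎

**Schedules.** Order the $Nq_k$ victims of pass $k$ arbitrarily, and assign the $j$-th step to the $j$-th victim. Form *schedule $k$* from this list by inserting the survivors of group $g$ just after the victim whose step reaches $Z_g$. The schedule does not depend on $Z_{\rm end}$, and by Claim 2 it ends with a victim.

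Distribute the numbers $\alpha$ of block $0$ in increasing order along schedule $1$, and let $\kappa_{A,1}$ be the initial cost of the items of $A$. For $2\le k\le J$, choose target keys $\kappa_{A,k}\in[\tau_k,(1+\eta)\tau_k]$ that strictly increase along schedule $k$. The $\kappa_{A,1}$ have these properties too. Set $\kappa_{A,J+1}=\tau_{J+1}$.

**Blocks $k\ge1$.** We define these inductively. Victims of earlier passes get $a_{A,k}=0$. A survivor of pass $k$ in group $g$ gets $a_{A,k}=\alpha_{A,k}\mathbf e_g$, and we will maintain
$$\frac1{1+4\eta}\le p_k\beta_k\alpha_{A,k}^2\le\frac1{1+\eta}.\tag{12}$$
The choice of $\alpha_{A,k}$ uses the fact that earlier blocks have little effect.

**Claim 3.** *Assume (12) for blocks $1,\dots,k-1$. For $j<k$, form $M_j$ from the anchor, all survivors of pass $k$, and any subset of its victims. Then every bundle $A$ on schedule $k$ satisfies*
$$X:=\sum_{j<k}(c_j^TM_j^{-1}a_{A,j})^2=o(Q\tau_k),\qquad Y:=\sum_{j<k}a_{A,j}^TM_j^{-1}a_{A,j}=o(1).$$

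*Proof.* For $1\le j<k$, the matrix $M_j$ is diagonal with entries at least $p_k/((1+4\eta)p_j\beta_j)$, while $\alpha_{A,j}^2\le1/(p_j\beta_j)$. So block $j$ contributes $O(1/p_k)$ to $Y$. To $X$ it contributes
$$O(p_j\beta_j/p_k^2)=O\big(Q\tau_k\ell^{-2}e^{j-k}(p_j/p_k)^2\big).$$
Since $p_j/p_k\le1.1^{k-j}$, these terms sum to $O(Q\tau_k/\ell^2)$. Block $0$ is also diagonal. It contributes $0$ to $X$ and $O(1/p_k)$ to $Y$. Finally, $J/p_k=o(1)$. ∎

For a survivor $A$ in group $g$, evaluate $X$ and $Y$ using the victims that follow $A$ on schedule $k$. With $\kappa=\kappa_{A,k+1}$, define
$$\alpha_{A,k}^2=\frac{\kappa(Q-Y)-X}{(Z_g\mathbf 1)_g^2+\kappa(Z_g)_{gg}}.\tag{13}$$
The numerator is $(1+o(1))Q\kappa$ by Claim 3. The denominator is $(1+o(1))\beta_k^2\ell^2$ by Lemma 3 and $\tau_{k+1}=o(\beta_k)$. Thus $p_k\beta_k\alpha_{A,k}^2=(1+o(1))\kappa/((1+3\eta)\tau_{k+1})$, which proves (12).

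Let $W$ be the diagonal matrix $\sum a_{A,k}a_{A,k}^T$, summed over the survivors of pass $k$, and set $Z_{\rm end}=W^{-1}$. By (12),
$$Z_N\preceq(1+\eta)\beta_kI\preceq Z_{\rm end}\preceq(1+4\eta)\beta_kI,$$
so Claim 2 applies. The victim assigned to the step $Z\to Z'=Z+ww^T$ gets
$$a_{A,k}=\frac{Z^{-1}w}{\sqrt{1+w^TZ^{-1}w}},$$
and victims without a step get $0$. By Sherman–Morrison,
$$a_{A,k}a_{A,k}^T=Z^{-1}-Z'^{-1},\qquad a_{A,k}^TZ'a_{A,k}=w^TZ^{-1}w.\tag{14}$$
The first identity telescopes. So the bundles together contribute $\theta_k^{-1}I$ to block $k$. Once its plugs are gone, removing the victims in order moves $M_k^{-1}$ along the path.

This completes the instance. The following claim describes the run of ABG on it.

**Claim 4.** *For all sufficiently small $\varepsilon>0$, ABG first removes the starters. Then, for $k=1,\dots,J$, it removes the plugs of block $k$ and processes schedule $k$ in order. It removes every victim, and gives the items of each survivor $A$ keys that tend to $\kappa_{A,k+1}$ as $\varepsilon\to0$.*

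Theorem 4 follows from Claim 4. More than $b$ items remain after pass $J$, and later removals cannot decrease $F$. In the limit, block $J$ alone contributes
$$\mathbf 1^TZ_{\rm end}\mathbf 1\ge N\beta_J\ge\frac{e^Jp_J}{10\ell^2p_0}\ge\frac{e^Jb}{10\ell^2n}$$
to $F$, whereas $F(\mathcal I)=2/3$. Apply (8) and let $\eta$ tend to $0$ sufficiently slowly.

To prove Claim 4, we need one more lemma, since a partly removed bundle destroys the block structure.

**Lemma 4.** *Suppose that removing a whole bundle changes a block diagonal matrix $M$ into $M'\succ0$. Put*
$$\Gamma=\operatorname{tr}\big(K(M'^{-1}-M^{-1})\big),\qquad h=\operatorname{tr}\big(M'^{-1}(M-M')\big).$$
*If $h<1$, then at every intermediate stage each remaining item of the bundle costs at most $\dfrac{1+\sqrt h}{1-\sqrt h}\cdot\dfrac\Gamma Q$.*

*Proof.* Let $D=M-M'$ and let $v$ be an item of the bundle. A block diagonal quadratic form takes the same value on all $Q$ items. Hence $v^TM'^{-1}v=h/Q$ and
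$$\|K^{1/2}M^{-1}v\|^2=\tfrac1Q\operatorname{tr}(KM^{-1}DM^{-1})\le\Gamma/Q.$$
Here we used $M^{-1}DM^{-1}\preceq M'^{-1}-M^{-1}$. After conjugation by $M^{1/2}$, this is $C\preceq(I-C)^{-1}-I$ for $0\preceq C\prec I$.

At an intermediate stage the inverse is $M^{-1}+E$, where $0\preceq E\preceq M'^{-1}-M^{-1}$. Therefore
$$\|K^{1/2}Ev\|^2\le\operatorname{tr}(KE)\,v^TEv\le\Gamma h/Q.$$
The cost of $v$ thus has numerator at most $(1+\sqrt h)^2\Gamma/Q$ and denominator at least $1-h$. ∎

**Proof of Claim 4.** We first use the limiting costs. Initially, and at the start of pass $k$, block $k$ consists of $\theta_k^{-1}I$ and its plugs. Each of these plugs costs $\theta_k$, whichever of the others are present.

By (10), the starters' keys stay below all other keys. So ABG removes all starters before touching any other item. From then on the anchor has infinite cost. If its stale key reaches the front, it is replaced by $\infty$ and nothing else changes.

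Assume inductively that pass $k$ begins with exactly the bundles of schedule $k$, with keys $\kappa_{A,k}$, and with the plugs of blocks $j\ge k$, with keys $\theta_j$. By (10), ABG first removes the plugs of block $k$. All bundle keys are now stale, and they lie below $\theta_{k+1}$ in schedule order. Consider the first bundle $A$ not yet processed.

*Case 1: $A$ is a victim.* Apply Lemma 4 to blocks $0,\dots,k$, and evaluate $X$ and $Y$ after the removal of $A$. In a block $1\le j<k$, the removal lowers a diagonal entry from some $u+\alpha_{A,j}^2$ to $u$. This raises $F$ by at most $\alpha_{A,j}^2/u^2$, the corresponding term of $X$. Block $0$ adds nothing to $\Gamma$. By (11), (14) and Claim 3,
$$\Gamma\le(1-4\eta+o(1))Q\tau_k,\qquad h\le\eta^2+o(1).$$
Every cost recomputed during the removal of $A$ is therefore at most $(1+3\eta)(1-4\eta+o(1))\tau_k<\tau_k$. So all items of $A$ are removed before another bundle is touched.

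*Case 2: $A$ is a survivor in group $g$.* The preceding victims are gone, so $M_k^{-1}=Z_g$. By (9) and (13), each item of $A$ has cost
$$\frac{X+\alpha_{A,k}^2(Z_g\mathbf 1)_g^2}{Q-Y-\alpha_{A,k}^2(Z_g)_{gg}}=\kappa_{A,k+1}\ge\tau_{k+1}.$$
With this key it moves behind the rest of the schedule, which still contains a victim. It is not removed in this pass.

This completes the induction. Only finitely many costs are involved, and each converges as $\varepsilon\to0$. The order among the starters, among the plugs of one block, or within one bundle played no role. All other comparisons we used were strict, so they persist for small $\varepsilon>0$. This proves Claim 4, and with it Theorems 4 and 1. ∎

## 6 Algorithms

One comparison per removal protects ABG from the behavior in Theorem 4. Before removing $i$, test whether
$$\Delta_i(S)\le\frac{f(S)}{|S|-d}.$$
If the test fails, recompute all keys. By (1) and (2), the new smallest key passes it. The argument of [3, 8] then gives the guarantee (3).

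The value $f(S)$ can be maintained by adding up the removal costs. So on any run in which the test never fails, the safeguarded algorithm makes the same choices and cost evaluations as ABG.

## 7 Conclusion

Lazy evaluation of backward greedy has a bounded price in interview design, although the objective is not supermodular. In the range of Theorem 1, that price is $(n/b)^{(1+o(1))\ln^2d/(e\pi^2)}$. The factor $\ln^2d/\pi^2$ comes from triangular truncation, and the factor $1/e$ from the worst rate at which the keys can grow between passes.

The lower bound is asymptotic in $d$ and uses ill-conditioned instances, so it does not conflict with the experiments of [5] at $d=20$. We leave open the exact exponent for fixed $d$ as $n\to\infty$, where we have only upper bounds, and the price of laziness for forward greedy.
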